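# ORTHOGONAL DESIGNS ARE LEAST FAVORABLE FOR PENALIZED VARIABLE SELECTION AT HIGH THRESHOLDS

Claude

*Autonomous unpublished manuscript*

For Gaussian regression with known variance and $p$ irrelevant predictors, we prove that all-subsets selection with penalty $\lambda$ per variable is most likely to overfit when the predictors are orthogonal, provided that $\lambda\ge 2\log p+\log\log p+C$ for an absolute constant $C$. The comparison is exact and covers every design, including singular and nearly singular ones. For global minimizers under bridge ($0<\gamma<1$), SCAD, and minimax concave penalties of fixed shape, it holds at every error level up to $0.15$ once $p$ is large. These results extend Šidák's inequality from the lasso to nonconvex selection. The case of AIC remains open for $p>2$.

## 1. INTRODUCTION

Suppose that we observe

$$Y=W\alpha+X\beta+\sigma Z,\qquad Z\sim\mathcal N(0,I_n),\tag{1}$$

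where $\sigma$ is known and will be set to 1. The columns of $W$ are always in the model, and we partial them out. The columns $x_1,\dots,x_p$ of $X$ are candidates for selection and are scaled to unit length. We estimate $\beta$ by globally minimizing

$$\|Y-Xb\|^2+\sum_{j=1}^p\operatorname{pen}(b_j),\tag{2}$$

where the penalty is even, nondecreasing on $[0,\infty)$, and zero at the origin. Define its threshold $\tau$, assumed positive, and two related quantities by

$$\tau=\inf_{b>0}\frac{b^2+\operatorname{pen}(b)}{2b},\qquad \lambda=\tau^2,\qquad q=P(\chi_1^2>\lambda).$$

All-subsets selection has $\operatorname{pen}(b)=\lambda I(b\ne0)$, with $\lambda=2$ for AIC and $\lambda=\log n$ for BIC.

Let $\Pi(X)$ be the probability, when $\beta=0$, that $0$ is the unique minimizer of (2). Orthogonal columns give $\Pi(X)=(1-q)^p$. We ask whether collinearity can ever make matters worse, that is, whether

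$$\Pi(X)\ge(1-q)^p\quad\text{for every design }X.\tag{3}$$

The question comes from Knight (2008), who derived limit distributions for bridge estimators, AIC, and BIC under nearly singular designs. His Table 1 simulates AIC with equicorrelated predictors. As the correlation increases from 0 to 0.9, the probability of choosing the null model rises from 0.43 to 0.52 for $p=5$, and from 0.18 to 0.23 for $p=10$. Models of size two, however, become about twice as frequent. Thus two effects compete. Correlated predictors tend to be spuriously significant on the same samples, but a group of them can fit noise that none fits alone.

We prove (3), with equality only for orthogonal designs, in two situations.

- Theorem 1 covers every penalty in our class when $\lambda\ge1$ and $p\sqrt\lambda e^{-\lambda/2}$ is below an absolute constant. For $p\ge2$ this includes all $\lambda\ge2\log p+\log\log p+C$. As $p\to\infty$, the overfitting probability of an orthogonal design vanishes only if $\lambda-2\log p+\log\log p\to\infty$. The consistent penalties left out therefore form a window of width about $2\log\log p$.
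- Theorem 2 covers penalties with $\operatorname{pen}(\tau)\ge(1+\eta)\lambda$ for a fixed $\eta>0$, when $\tau$ is large and $pq\le1/6$. Examples are the bridge with $0<\gamma<1$ (Frank and Friedman, 1993), SCAD (Fan and Li, 2001), and the minimax concave penalty, or MCP (Zhang, 2010).

Neither theorem restricts the correlations, the rank, or the ratio $p/n$.

For the lasso, the null event is determined by $\max_j|x_j^TZ|$, and (3) is the inequality of Šidák (1967) and Khatri (1967). For subset selection there are $2^p-1$ constraints in place of $p$. The Gaussian correlation inequality (Royen, 2014) charges a separate factor for each, so it does not give (3); for recent refinements, see Assouline, Chor, and Sadovsky (2024) and Courtade (2026). Sufficient conditions for avoiding overfitting appear in Zhang and Zhang (2012), who call the property null consistency, and related bounds appear in Foster and George (1994) and Guo, Zhu, and Fan (2020). Those bounds do not identify a worst design. A union bound does give (3) up to a small error when $p\sqrt\lambda e^{-\lambda/2}\to0$. The difficulty is to remove the error, because near orthogonality the two competing effects have the same order.

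## 2. PENALIZED LEAST SQUARES UNDER THE NULL MODEL

Let $y=X^TZ$ and $G=X^TX=(\rho_{ij})$. Let $P_S$ denote projection onto the span of $\{x_j:j\in S\}$, and put

$$Q_S=\sum_{i<j;\ i,j\in S}\rho_{ij}^2,\qquad Q=Q_{\{1,\dots,p\}},\qquad \delta_S=\|G_S-I\|_{\rm op},\qquad w=\sqrt{e\lambda}\,e^{-\lambda/2}.$$

Then $\delta_S\le|S|$ and $\delta_S^2\le2Q_S$. We write $\phi$, $\Phi$, and $\bar\Phi$ for the standard normal density, distribution function, and upper tail. Recall that $q\sim2\phi(\tau)/\tau$ as $\tau\to\infty$. The letter $C$ denotes absolute constants, and all $o(1)$ terms are uniform in $n$, $p$, and $X$.

The null region of subset selection is

$$K=\{z:\|P_Sz\|^2\le\lambda|S|\text{ for all }S\}.$$

We first show that it is contained in the null region of every penalty with the same threshold. The rounding argument is familiar from exact relaxations of the $\ell_0$ penalty (Soubies, Blanc-Féraud, and Aubert, 2015).

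**LEMMA 1.** *If $0$ does not minimize (2) when $\beta=0$, there are disjoint sets $N,T$ and a vector $b'$, supported on $N\cup T$ and equal to $\pm\tau$ on $N$, such that*

$$2y^Tb'-\|Xb'\|^2>\lambda|N|+\operatorname{pen}(\tau)|T|.\tag{4}$$

*Moreover, $\Pi(X)$ equals the probability that $0$ is a minimizer, and $\Pi(X)\ge P(Z\in K)$.*

**Proof.** Take $b$ with $2y^Tb-\|Xb\|^2-\sum_j\operatorname{pen}(b_j)>0$, and let $T=\{j:|b_j|>\tau\}$. Bound the penalty below by $\operatorname{pen}(\tau)$ on $T$ and by $2\tau|b_j|-b_j^2$ elsewhere. Because $\|x_j\|=1$, the resulting expression is affine in each $b_j$, $j\notin T$, on $[0,\tau]$ and on $[-\tau,0]$. Moving these coordinates to endpoints one at a time gives (4). Since $\operatorname{pen}(\tau)\ge\lambda$, (4) implies $Z\notin K$.

The values of $Z$ for which $0$ is a minimizer form a closed convex set, whose boundary has probability zero. At an interior point, $2y^Tb\le(1-\epsilon)\{\|Xb\|^2+\sum_j\operatorname{pen}(b_j)\}$ for some $\epsilon>0$ and all $b$. The penalty is positive away from $0$, so the minimizer is then unique. ■

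Next we bound the probability that a group of predictors beats the null model although none of its members does. Define

$$E_S=\Big\{\|P_SZ\|^2>\lambda|S|,\ \max_{j\in S}|y_j|\le\tau\Big\}.$$

**LEMMA 2.** *Let $\lambda\ge2$ and $|S|=k\ge2$. Then*

$$P(\chi_k^2>k\lambda)\le2e^{1-\lambda}w^{k-2},\qquad P(E_S)\le\min(1,6\delta_S)^{k-1}P(\chi_k^2>k\lambda).\tag{5}$$

*If $S=\{i,j\}$ and $\rho_{ij}=\varsigma\rho$ with $\varsigma=\pm1$ and $\rho\ge0$, then*

$$P(E_S)\le\lambda\phi(\tau)^2\rho^2\,\frac{(1+\rho)^2}{\sqrt{1-\rho^2}}\qquad(\rho<1),\tag{6}$$

$$P\big(E_S,\ |y_i-\varsigma y_j|\le\tau(2-\rho)\big)\le C\tau e^{-\lambda}\rho^2.\tag{7}$$

**Proof.** Beyond $k\lambda$, the $\chi_k^2$ density has logarithmic derivative at most $-1/4$. Its tail is therefore at most four times its value at $k\lambda$. The first bound in (5) follows from $\Gamma(a)\ge a^{a-1}e^{-a}$ for $a\ge1$.

For the second bound we may assume that $\delta=\delta_S<1/6$. On $E_S$, the vector $P_SZ$ belongs to the cone of $z$ in the range of $P_S$ satisfying $k\max_{j\in S}(x_j^Tz)^2\le\|z\|^2$. Take such a $z\neq0$ with $\|z\|^2\le k$, and put $u_j=x_j^Tz$ and $a=\max_j|u_j|\le1$. From $\sum u_j^2\ge(1-\delta)\|z\|^2\ge(1-\delta)ka^2$ we obtain

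$$\sum_{j\in S}(1-|u_j|/a)\le\delta k.$$

The set of these $u$ has volume at most $2^k(\delta k)^{k-1}/(k-1)!\le2^k(e\delta)^{k-1}$. The map $z\mapsto u$ has Jacobian at least $(1-\delta)^{k/2}$, and the ball of radius $\sqrt k$ has volume at least $2^k$. Hence the cone contains a fraction at most $(6\delta)^{k-1}$ of all directions. The length and direction of $P_SZ$ are independent, which proves (5).

For a pair, assume that $\varsigma=1$ and $\rho<1$, and put $u=|y_i+y_j|/2$ and $v=|y_i-y_j|/2$. On $E_S$,

$$u+v\le\tau,\qquad \frac{u^2}{1+\rho}+\frac{v^2}{1-\rho}>\tau^2.$$

Replacing $u$ by $\tau-v$ and solving the quadratic inequality gives

$$|y_i-y_j|>\tau\big(1-\rho+\sqrt{1-\rho^2}\big)\ge\tau(2-\rho-\rho^2).$$

For $0\le a\le2$, the part of $[-\tau,\tau]^2$ where $|y_i-y_j|>\tau(2-a)$ has area $\lambda a^2$. On $E_S$, the density of $(y_i,y_j)$ is at most $\phi(\tau)^2/\sqrt{1-\rho^2}$. This proves (6). The region in (7) has area at most $\lambda\{(\rho+\rho^2)^2-\rho^2\}\le3\lambda\rho^3$, which proves (7) for $\rho\le1/\tau$. For $1/\tau<\rho\le1$, (7) follows from (5). ■

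We will interpolate between $I$ and $G$ along $G_t=(1-t)I+tG$. For a design with Gram matrix $G_t$, summing (5) over the sets containing each pair gives

$$\sum_{|S|\ge3}P(E_S)\le Ct^2Qe^{-\lambda}\sum_{k\ge3}\frac{\{pw\min(1,6tk)\}^{k-2}}{(k-2)!}.\tag{8}$$

The main tool is a polytope whose probability is monotone along this path. Let

$$V_t=\{y\in\mathbb R^p:2\nu^Ty\le\tau\,\nu^T(G_t+I)\nu\text{ for all }\nu\in\mathbb Z^p\},$$

and let $v(t)$ be its probability under $\mathcal N(0,G_t)$. Up to a linear change of coordinates, $V_t$ is the Voronoi cell of a lattice. It has three useful properties:

- It lies in $[-\tau,\tau]^p$.
- Every $y\in V_1$ satisfies the side condition in (7), as we see by taking $\nu=\pm(e_i-\varsigma e_j)$.
- For a design with Gram matrix $G_t$, $Z\in K$ implies $y\in V_t$, because $2\tau\nu^Ty-\lambda\nu^TG_t\nu\le\lambda|\operatorname{supp}\nu|\le\lambda\nu^T\nu$.

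Regev and Stephens-Davidowitz (2016) differentiate the Gaussian mass of a Voronoi cell for another purpose. Here we move the cell and the covariance together, and use the classical central symmetry of the facets.

**LEMMA 3.** *The function $v$ is nondecreasing on $[0,1]$.*

**Proof.** It suffices to retain primitive vectors $\nu$ with $\|\nu\|\le2\sqrt p$. No two of these are positive multiples of each other, so $v$ is continuously differentiable for $t<1$. Let $F_\nu$ be the face of $V_t$ with normal $\nu$, let $f_t$ be the $\mathcal N(0,G_t)$ density, and put $D=G-I$. Then $\partial_tf_t=-\frac12\operatorname{div}(f_tDG_t^{-1}y)$. Adding the contribution of the moving boundary and applying the divergence theorem, we get

$$v'(t)=-\sum_\nu\frac1{2\|\nu\|}\int_{F_\nu}(D\nu)^TG_t^{-1}(y-\tau G_t\nu)\,f_t(y)\,dS(y).\tag{9}$$

The face $F_\nu$ is symmetric about $c=\tau(G_t+I)\nu/2$. Indeed, for $y\in F_\nu$, the constraint on $y$ indexed by $\nu-\nu'$ is the same as the constraint on $2c-y$ indexed by $\nu'$.

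Write $y=c+u$ and $a=\tau tD\nu/2$. Then $y-\tau G_t\nu=u-a$ and $\nu^Tu=0$. On $F_\nu$, therefore, $f_t(y)$ is proportional to $\exp\{-\frac12(u-a)^TG_t^{-1}(u-a)\}$. For $0<t<1$, the corresponding term in (9) is a positive multiple of $-g'(1)$, where

$$g(s)=\int_{F_\nu-c}\exp\{-\tfrac12(u-sa)^TG_t^{-1}(u-sa)\}\,dS(u).$$

The function $g$ is even by symmetry. It is log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $g'(1)\le0$ and $v'(t)\ge0$.

Finally, realize the Gaussian vectors as $G_t^{1/2}Z'$ with $Z'\sim\mathcal N(0,I_p)$. The constraints are closed, so the reverse Fatou lemma gives $v(1)\ge\limsup_{t\uparrow1}v(t)$, even if $G$ is singular. ■

By Lemma 3, the benefit of correlation can be measured at a small value of $t$. For this we need a quantitative form of Šidák's inequality.

**LEMMA 4.** *Let $\tau\to\infty$ and $t\to0$. Suppose that $y\sim\mathcal N(0,R)$, where $R=(r_{ij})$ is a nonsingular correlation matrix with $|r_{ij}|\le t$ for $i\ne j$ and*

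$$\max_i\ q\sum_{j\ne i}\exp(4\lambda|r_{ij}|)\le\vartheta\le\tfrac14.\tag{10}$$

*Then*

$$P\big(\max_j|y_j|\le\tau\big)\ge(1-q)^p+\{(1-\vartheta)(1-2\vartheta)-o(1)\}\,2\lambda\phi(\tau)^2\sum_{i<j}r_{ij}^2.$$

**Proof.** Write $\pi_j=P(\max_{l\le j}|y_l|\le\tau)=(1-q)\pi_{j-1}+\Delta_j$. Fix $j$ and put $r=(r_{jl})_{l<j}$. For $0\le s\le1$, let $\Sigma=(r_{kl})_{k,l<j}-s^2rr^T$. Let $F(m)$ be the probability that $\xi\sim\mathcal N(m,\Sigma)$ lies in $[-\tau,\tau]^{j-1}$, and put $h_s(u)=F(ur)$.

Multiply the covariances between $y_j$ and the earlier coordinates by $s$. The derivative of a normal density in an off-diagonal covariance equals its mixed derivative in the two corresponding means (Plackett, 1954). It follows that the derivative of $\pi_j$ in $s$ is $-2\phi(\tau)h_s'(s\tau)$. Since $h_s$ is even,

$$\Delta_j=2\phi(\tau)\int_0^1\!\!\int_0^{s\tau}\{-h_s''(u)\}\,du\,ds.\tag{11}$$

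Take $m=ur$ with $0\le u\le\tau$. For $\epsilon=\pm1$, let $d_{l\epsilon}$ be the density of $\xi_l$ at $\epsilon\tau$. Let $s_{l\epsilon}$ be the probability, given $\xi_l=\epsilon\tau$, that all other coordinates lie in $[-\tau,\tau]$. With derivatives taken in $m$,

$$-\partial_lF=\sum_\epsilon\epsilon\,d_{l\epsilon}s_{l\epsilon},\qquad \epsilon\,\partial_ld_{l\epsilon}=\frac{\tau-\epsilon m_l}{\Sigma_{ll}}\,d_{l\epsilon}=(1+o(1))\tau d_{l\epsilon}.$$

Given $\xi_l=\epsilon\tau$, each other $\xi_k$ has variance in $[1-o(1),1]$ and mean bounded in absolute value by $a_k=2\tau(|r_{jk}|+|r_{lk}|)=o(\tau)$. Its probability of leaving $[-\tau,\tau]$ is at most $(1+o(1))qe^{\tau a_k}$. The sum of its densities at $\pm\tau$ is at most $(1+o(1))\tau qe^{\tau a_k}$. By (10) and Cauchy–Schwarz, $q\sum_ke^{\tau a_k}\le\vartheta$. Consequently,

$$s_{l\epsilon}\ge1-\vartheta-o(1),\qquad \sum_{k\ne l}|\partial_ks_{l\epsilon}|\le(\vartheta+o(1))\tau.$$

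Also $\partial_ls_{l\epsilon}=-\sum_{k\ne l}(\Sigma_{kl}/\Sigma_{ll})\partial_ks_{l\epsilon}=o(\tau)$. Using $2|r_{jk}r_{jl}|\le r_{jk}^2+r_{jl}^2$, we obtain

$$-h_s''(u)\ge\sum_lr_{jl}^2\Big\{-\partial_l^2F-\sum_{k\ne l}|\partial_k\partial_lF|\Big\}\ge(1-2\vartheta-o(1))\sum_lr_{jl}^2\sum_\epsilon\epsilon\,\partial_ld_{l\epsilon}.$$

The $l$th summand on the right is the integrand in (11) for the pair $(y_l,y_j)$ alone. Therefore

$$\Delta_j\ge(1-2\vartheta-o(1))\sum_{l<j}\operatorname{Cov}\{I(|y_l|\le\tau),I(|y_j|\le\tau)\}.$$

The Hermite expansion of each covariance has only even powers of $r_{jl}$, with nonnegative coefficients. Its quadratic term is $2\lambda\phi(\tau)^2r_{jl}^2$. To finish, iterate the recursion for $\pi_j$ and note that $(1-q)^{p-1}\ge1-\vartheta$. ■

For weakly correlated pairs, the coefficient $2\lambda\phi(\tau)^2$ of this gain is twice the coefficient of the loss in (6). The next lemma records the surplus.

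**LEMMA 5.** *Suppose that $\tau\to\infty$, $t\to0$, and $pwt\to0$, and that $R=G_t$ satisfies (10) with $\vartheta\le1/6+o(1)$. Then eventually*

$$v(1)\ge(1-q)^p+\tfrac1{10}\lambda\phi(\tau)^2t^2Q.$$

**Proof.** By Lemma 3, and with probabilities computed for a design having Gram matrix $G_t$,

$$v(1)\ge v(t)\ge P(Z\in K)\ge P\big(\max_j|y_j|\le\tau\big)-\sum_{|S|\ge2}P(E_S).$$

By (6), pairs contribute at most $(1+o(1))\lambda\phi(\tau)^2t^2Q$ to the sum. Since $k^{k-2}/(k-2)!\le e^k$, (8) bounds the remaining terms by $o(1)t^2Qe^{-\lambda}$. Now apply Lemma 4, observing that $2(5/6)(2/3)-1=1/9$. ■

For subset selection we will need $t$ much larger than $1/\lambda$, and then (10) can fail. We handle this by removing predictors that are mostly significant together with others. Let $A_j=\{|y_j|>\tau\}$ and $U_J=\bigcup_{j\in J}A_j$. Choose $J$ to maximize $P(U_J)-\frac34q|J|$. Adding or deleting one index shows that

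$$P(A_i\setminus U_{J\setminus\{i\}})\ge\tfrac34q\quad(i\in J),\qquad P(A_j\setminus U_J)\le\tfrac34q\quad(j\notin J).\tag{12}$$

**LEMMA 6.** *If $\tau\ge2$ and $pq\le1$, then for every $i\in J$ and $x>0$,*

$$q\,\#\{l\in J\setminus\{i\}:\lambda|\rho_{il}|\ge x\}\le4e^{-x/16}.$$

**Proof.** Call the index set $L$, and suppose that $a=q|L|>0$. Change the signs of columns so that $\rho_{il}\ge x/\lambda$ on $L$, and let $M(z)=\max_{l\in L}x_l^Tz$. By (12) and symmetry, $P(M(Z)>\tau)\ge3a/8$.

Ehrhard's (1983) inequality states that $\Phi^{-1}$ of standard Gaussian measure is concave under Minkowski combinations of convex sets. Hence $\psi(u)=\Phi^{-1}\{P(M(Z)\le u)\}$ is concave. Put $b=\max\{\psi(\tau),0\}$ and $B=8\log(4/a)$. Then $e^{-b^2/2}\ge3a/8$. A union bound, together with $\bar\Phi(u)\ge e^{-u^2}/4$ for $u\ge0$, gives

$$P(M(Z)>\tau+B/\tau)\le\tfrac12ae^{-B}\le\tfrac14(3a/8)^8\le\bar\Phi(2b).$$

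Thus $\psi(\tau+B/\tau)\ge2\psi(\tau)$, and concavity yields $\psi(\tau-B/\tau)\le0$. That is, $P(M(Z)>\tau-B/\tau)\ge1/2$.

Let $\zeta$ be a standard normal variable conditioned to exceed $\tau$, independent of $Z$. Then $Z'=Z+(\zeta-y_i)x_i$ has the law of $Z$ given $y_i>\tau$. If $x\ge2B$, then $M(Z')\ge M(Z)+B/\tau$ whenever $y_i\le\tau/2$. It would follow that

$$P(U_{J\setminus\{i\}}\mid A_i)\ge P(M(Z')>\tau)\ge\tfrac12-\bar\Phi(1)>\tfrac14,$$

contrary to (12). So $x<2B$, which is the assertion. ■

We can now treat subset selection, and with it all the other penalties.

**THEOREM 1.** *There is an absolute constant $c_0>0$ with the following property. In model (1) with known variance, suppose that $\lambda\ge1$ and*

$$p\sqrt\lambda\,e^{-\lambda/2}\le c_0.\tag{13}$$

*Then, for every penalty in (2) with threshold $\tau=\sqrt\lambda$ and every design with unit columns,*

$$\Pi(X)\ge(1-q)^p+e^{-\lambda}\sum_{i<j}\rho_{ij}^2.$$

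*In particular, $\Pi$ attains the value $(1-q)^p$ exactly at orthogonal designs and exceeds it at all others.*

**Proof.** By Lemma 1 it suffices to bound $P(Z\in K)$. As $c_0\to0$, the assumptions force $\tau\to\infty$, $pw\to0$, and $pq\to0$, uniformly.

Choose $J$ as in (12), and take $t=\tau^{-1/4}$. For $i\in J$, Lemma 6 gives

$$q\sum_{l\in J\setminus\{i\}}e^{4t\lambda|\rho_{il}|}\le pq+16t\int_0^\infty e^{(4t-1/16)x}\,dx=o(1).$$

Lemma 5 therefore applies to the columns in $J$. Writing $V^J$ for their polytope $V_1$, we have

$$P(y_J\in V^J)\ge(1-q)^{|J|}+\frac{\tau^{3/2}}{20\pi}e^{-\lambda}Q_J.$$

Suppose that $y_J\in V^J$ but $Z\notin K$. Then $U_J$ does not occur, and $\|P_SZ\|^2>\lambda|S|$ for some $S$. There are three possibilities.

(i) $S\subset J$. Then $|S|\ge2$ and $E_S$ occurs, together with the side condition in (7) if $S$ is a pair. By (7), and by (8) with $t=1$, the total probability is at most $C\tau e^{-\lambda}Q_J$.

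(ii) $S=\{j\}$ with $j\notin J$. By (12), this has probability at most $3q/4$ for each such $j$.

(iii) $|S|\ge2$ and $S$ contains some $j\notin J$. By (5), the probability for each such $j$ is at most

$$\sum_{k\ge2}\binom{p-1}{k-1}2e^{1-\lambda}w^{k-2}\le Cpe^{-\lambda}.$$

We also have $(1-q)^{|J|}-(1-q)^p\ge(p-|J|)q(1-pq)$. Combining these bounds,

$$P(Z\in K)-(1-q)^p\ge\Big(\frac{\tau^{3/2}}{20\pi}-C\tau\Big)e^{-\lambda}Q_J+(p-|J|)\Big\{q\Big(\frac14-pq\Big)-Cpe^{-\lambda}\Big\}.$$

By (13), $pe^{-\lambda}\le Cc_0q$. For small enough $c_0$, the right side is therefore at least $e^{-\lambda}\{Q_J+p(p-|J|)\}\ge e^{-\lambda}Q$. ■

### Example 1

For BIC with known variance, (13) reads $p\le c_0\sqrt{n/\log n}$. In this range, and with $n\ge3$, the probability of selecting any of $p$ irrelevant predictors is at most

$$1-P(\chi_1^2\le\log n)^p,$$

whatever the design. Thus the Šidák bound for $p$ single tests already pays for the search over all $2^p$ models. More generally, since $\lambda-\log\lambda$ is increasing for $\lambda\ge1$, (13) holds whenever $p\ge2$ and $\lambda\ge2\log p+\log\log p+C$.

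At the boundary of (13), the error level is of order $1/\log p$. We can reach fixed error levels if the penalty charges more for large coefficients than subset selection does.

**THEOREM 2.** *For each $\eta\in(0,1]$ there is a $\tau_0(\eta)$ with the following property. In model (1) with known variance, suppose that*

$$\tau\ge\tau_0(\eta),\qquad \operatorname{pen}(\tau)\ge(1+\eta)\tau^2,\qquad pq\le1/6.$$

*Then $\Pi(X)\ge(1-q)^p$ for every design with unit columns, with equality if and only if the design is orthogonal.*

**Proof.** Take $t=\lambda^{-2}$. Then $pw=O(\lambda)$, and $G_t$ satisfies (10) with $\vartheta=pqe^{4/\lambda}$. For large $\tau$, Lemma 5 gives

$$P(y\in V_1)\ge(1-q)^p+\frac{Qe^{-\lambda}}{20\pi\lambda^3}.\tag{14}$$

Suppose that $y\in V_1$ but $0$ is not a minimizer. Take $N$, $T$, and $b'$ from Lemma 1, and put $S=N\cup T$ and $k=|S|$. The set $T$ is nonempty, since otherwise (4) would violate a constraint of $V_1$. Hence $\|P_SZ\|^2>\lambda(k+\eta)$, whereas

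$$(1-\delta_S)\|P_SZ\|^2\le\sum_{j\in S}y_j^2\le\lambda k.$$

It follows that $\delta_S\ge\eta/(2k)$. In particular,

$$k\ge2,\qquad 8k^2\eta^{-2}Q_S\ge1.\tag{15}$$

Now fix $N$, $T$, and the signs of $b'$ on $N$, and let $u=(I-P_T)\sum_{j\in N}b_j'x_j$. The maximum of the left side of (4) over the coefficients in $T$ is

$$H=\|P_TZ\|^2+2u^TZ-\|u\|^2.$$

Because $P_TZ$ and $u^TZ$ are independent, $Ee^{sH/2}\le(1-s)^{-|T|/2}$ for $0<s<1$. Choosing $s=1-1/\lambda$ gives

$$P\{H>\lambda(k+\eta|T|)\}\le e^{k(1-\lambda)/2}\theta^{|T|},\qquad \theta=\sqrt\lambda\,e^{-\eta(\lambda-1)/2}.$$

For large $\tau$ we have $\theta\le1$. Each $S$ admits at most $3^k$ choices of $N$, $T$, and signs. Using (15), the probability that $y\in V_1$ and $0$ is not a minimizer is at most

$$\frac{8\theta}{\eta^2}\sum_{k\ge2}k^2(5e^{-\lambda/2})^k\sum_{|S|=k}Q_S\le\frac{C\theta}{\eta^2}\,Qe^{-\lambda}\exp(10pe^{-\lambda/2}).$$

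Since $pq\le1/6$, we have $pe^{-\lambda/2}=O(\tau)$. The last bound is thus $\eta^{-2}Qe^{-\lambda}\exp\{-\eta\tau^2/2+O(\tau)\}$. For $\tau\ge\tau_0(\eta)$ it is at most half the surplus in (14). ■

### Example 2

SCAD satisfies $\operatorname{pen}(\tau)=2\tau^2$, and MCP with shape parameter $a>1$ satisfies $\operatorname{pen}(\tau)=(2-1/a)\tau^2$. For the bridge penalty $c|b|^\gamma$ with $0<\gamma<1$, computing the threshold gives

$$\frac{\operatorname{pen}(\tau)}{\tau^2}=\frac{(1-\gamma)^{1-\gamma}}{(1-\gamma/2)^{2-\gamma}}\ge1+\frac{\gamma^2}4.$$

The inequality holds because the logarithm of the ratio vanishes at $\gamma=0$ and has derivative $\log\{(1-\gamma/2)/(1-\gamma)\}\ge\gamma/2$.

Fix one of these shapes. For a level $\alpha_0\in(0,0.15]$, tune the penalty so that $(1-q)^p=1-\alpha_0$. Then $pq\le-\log0.85<1/6$, and $\tau\ge\tau_0(\eta)$ once $p$ exceeds a bound depending only on the shape. From that point on, the largest null probability of a false selection, over all sample sizes and designs, is exactly $\alpha_0$.

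## 3. FURTHER POINTS

### 3.1. Shorter Columns and Relevant Predictors

Partialling out $W$ may leave columns of length less than one. Rescaling them to unit length weakens a monotone penalty, and zero columns can be deleted. The bound (3) therefore holds, under either theorem, for columns of length at most one. For subset selection the lengths are irrelevant.

Suppose now that $\beta$ has support $S_0$ of size $s$, that $\lambda\ge1$, and that (13) holds with $p-s$ in place of $p$. Include the columns indexed by $S_0$ in $W$. By Theorem 1, with probability at least $(1-q)^{p-s}$, subset selection prefers $S_0$ to all its strict supersets.

If $X$ is fixed and has full column rank, the probability of selecting a model that omits a member of $S_0$ tends to zero as $\min_{j\in S_0}|\beta_j|\to\infty$. The limiting probability of exact recovery is then at least $(1-q)^{p-s}$. Equality holds precisely when the irrelevant predictors are orthogonal after the relevant ones have been partialled out.

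### 3.2. Small Penalties

We have not proved (3) for every threshold, nor have we computed $c_0$ or $\tau_0(\eta)$. Our arguments also use Gaussian errors and known variance.

For $p=2$, (3) does hold at every threshold. Condition on the length $r$ of the projection of $Z$ onto a plane containing both columns. If $r^2>2\lambda$, an orthogonal design always overfits. If $r^2\le2\lambda$, the directions leading to $Z\notin K$ form four arcs whose lengths do not depend on the design. These arcs are disjoint when the columns are orthogonal, so their union is largest in that case.

For AIC with $p>2$ the question remains open. Knight's simulations agree with (3), and we conjecture that it holds for all $p$ and $\lambda$.
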